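# Rigidity of Bounded Energy Direct Coupling Observers for Multi-Frequency Oscillatory Quantum Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed, possibly nonlinear, quantum observer is coupled linearly to the scalar output of an oscillatory quantum plant. The observer is assumed irreducible, with a semibounded Hamiltonian of discrete spectrum and a coupling operator of lower order. It is required to have uniformly bounded energy for all finite sums of sinusoids with frequencies in a given band and amplitude below a given level. This is shown to hold exactly when the observer is a bank of harmonic oscillators tuned outside the closed band, together with a finite level system which does not interact with them. The band can be arbitrarily narrow and the level arbitrarily small. Discarding the finite level system does not increase the worst case mean square error of a moving average estimate.

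## I. Introduction

A coherent quantum observer is a quantum system which estimates variables of a quantum plant without measurement [2], [3], [4]. In [1], Petersen showed that the moving average of a directly coupled harmonic oscillator can track a sinusoidal plant output without disturbing it. That output belongs to a family of variables which commute at all times; see also [6]. These papers take the observer to be linear from the outset. For a field coupled filtering problem, a local sufficiency property of linear observers is obtained in [5].

This paper asks which closed quantum systems, linear or not, can play the role of the oscillator in [1]. A closed observer cannot dispose of the energy it absorbs, so the first requirement is that its energy stay bounded. We impose this for any number of oscillatory plants with frequencies in a given band, subject to a bound on the total output. Under Assumption 1 below, we prove the following.

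- The only observers meeting the requirement are harmonic oscillators placed alongside a finite level system (Theorem 1).
- The finite level system never improves the worst case estimate, so linear observer dynamics suffice (Theorem 2).
- Observers without this structure fail for generic signals in the band, and have no uniform energy bound under weak Gaussian noise (Theorem 3).

Theorem 1 is a converse to the familiar fact that a driven harmonic system is merely displaced [7]. The closest results on driven nonlinear systems make different assumptions. KAM theory gives stability of certain anharmonic systems for a fixed number of frequencies and most of their values [8]. Markovian forcing is treated in [9]. Energy growth over long finite times is obtained for semiclassical anharmonic oscillators in [10]. The control results of [11], [12] use non-resonance conditions on the spectrum and inputs containing the transition frequencies. Here the spectrum may have arbitrary resonances and degeneracies, and the band need not contain any transition frequency.

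The proof continues the absence of absorption in the band analytically to other frequencies. This forces an imaginary time partition function to have no zeros, which in turn forces Gaussian statistics. The strategy has relatives in quantum field theory: Landau's analysis of singularities [13], the principle that scattering implies production [14], and Robinson's version [15] of the theorem of Marcinkiewicz [16].

## II. Quantum Systems

**Quantum Plant**

The plant of [1] has commuting variables $z,\tilde z$ with $\dot z=\omega\tilde z$ and $\dot{\tilde z}=-\omega z$. We take any finite number of copies and add their outputs:
$$z_p(t)=\sum_k\big(z_k(0)\cos\omega_kt+\tilde z_k(0)\sin\omega_kt\big).\tag{1}$$
Let $I=(\omega_-,\omega_+)$ with $0\le\omega_-<\omega_+<\infty$. We write $\mathcal Z(I,\delta)$ for the set of real trigonometric polynomials $z$ with frequencies in $I$ and $\|z\|_\infty\le\delta$.

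**Quantum Observer**

The observer has a separable Hilbert space $\mathfrak H$, a Hamiltonian $H$ and a coupling operator $B$. The total Hamiltonian is $\mathcal H_p+H+z_pB$.

**Assumption 1.**

1. $H$ is self-adjoint and bounded below, with compact resolvent. We add a constant so that $H\ge0$.
2. $B$ is self-adjoint, $D(H)$ is a core for $B$, and $B(H+1)^{-\alpha}$ is bounded for some $\alpha\in[0,1)$.
3. The observer is irreducible: no proper nonzero closed subspace is invariant under all $e^{it(H+\lambda B)}$, $t,\lambda\in\mathbb R$.

A pair satisfying 1 and 2 is a direct sum of irreducible pairs, since its resolvents generate a $C^*$-algebra of compact operators.

For real $f\in C^1$, the Hamiltonian $H+f(t)B$ has a unitary propagator $U_f(t,s)$ preserving $D(H)$ [17, Section X.12]. The coefficients in (1) commute with each other and with the coupling. Hence the plant output is undisturbed. On diagonalizing these coefficients, the observer evolves by $U_z$, where $z$ is the corresponding numerical signal. For an initial observer state $\rho$, independent of the plant, put $\rho_z(t)=U_z(t,0)\rho U_z(t,0)^*$.

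We say that the observer has **harmonic form** if, up to unitary equivalence, $\mathfrak H=V\otimes\mathcal F$ and
$$H=H_V\otimes1+1\otimes\sum_k\Omega_ka_k^*a_k,\qquad B=B_V\otimes1+1\otimes\sum_kg_k(a_k+a_k^*).\tag{2}$$
Here $\dim V<\infty$, and $\mathcal F$ is the Fock space of an empty, finite or countable set of modes. The $\Omega_k>0$ are distinct with no finite accumulation point, $g_k>0$, and $\sum g_k^2<\infty$.

**Response to Pulses**

For $\psi(t)=U_f(t,s)\psi$ with $\psi\in D(H)$, Duhamel's formula gives
$$\begin{aligned}\|(H+f(t)B)\psi(t)\|&\le\|(H+f(s)B)\psi\|+\int|f'|\,\|B\psi(\tau)\|\,d\tau,\\ \|(U_g(t,s)-U_f(t,s))\psi\|&\le\int|g-f|\,\|B\psi(\tau)\|\,d\tau,\end{aligned}\tag{3}$$
with integrals over the interval between $s$ and $t$. Since $\|B\psi\|\le C\|(H+1)\psi\|^\alpha\|\psi\|^{1-\alpha}$, the first line bounds $\|H\psi(t)\|$ by a polynomial in $\sup|f|$ and $\int|f'|$ over that interval.

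Let $\mathcal W$ be the space of real smooth functions with all derivatives, including the zeroth, in $L^1$. By (3), for $f\in\mathcal W$ the operators
$$W_\pm(f)=\operatorname*{s-lim}_{t\to\pm\infty}U_f(0,t)e^{-itH},\qquad S(f)=W_+(f)^*W_-(f)$$
exist and are unitary.

Write $f_\tau=f(\cdot-\tau)$. Since $H$ has pure point spectrum, we can fix $\tau_j\to\infty$ with $e^{i\tau_jH}\to1$ strongly. Splitting the time axis between the pulses and using (3), we obtain, with strong limits,
$$\begin{gathered}S(h_\tau)=e^{i\tau H}S(h)e^{-i\tau H},\qquad S(g+h_{\tau_j})\to S(h)S(g),\\ U_{g+h_{\tau_j}+f_{2\tau_j}}(2\tau_j+s,0)\to U_f(s,0)W_-(f)S(h)W_+(g)^*.\end{gathered}\tag{4}$$

A *band* $\Sigma$ will mean either $I\cup(-I)$ or an interval $(-c,c)$. Let $\Sigma_k$ be its $k$-fold sum set and $b=\sup\Sigma$. For all large $k$ the intervals making up $\Sigma_k$ overlap, so $\Sigma_k=(-kb,kb)$.

A *pulse* in $\Sigma$ is a real function $h(t)=\int\hat h(\omega)e^{-i\omega t}d\omega$ with $\hat h\in C_c^\infty(\Sigma)$. For $\Sigma=I\cup(-I)$, the pulses with $\|h\|_\infty<\delta$ have the same closure as $\mathcal Z(I,\delta)$ under locally uniform convergence. In one direction, periodize $h$ with a long period. In the other, multiply $z$ by $\theta\varphi(t/\ell)$, where $\theta\uparrow1$, $\ell\to\infty$, and $\hat\varphi\in C_c^\infty$ is an even probability density.

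## III. Characterizing the Direct Coupling Coherent Quantum Observer

Assumption 1 is in force throughout. Let $V\ne0$ be a finite dimensional subspace spanned by eigenvectors of $H$. Let $\iota:V\to\mathfrak H$ be the inclusion, $P$ the projection onto $V$, and $Q=1-P$. We call $V$ **flat** for $\Sigma$ if
$$QS(\lambda h)\iota=O(\lambda^\infty)\quad\text{as }\lambda\to0$$
for every pulse $h$ in $\Sigma$. Here $O(\lambda^\infty)$ means $O(|\lambda|^N)$ for every $N$.

**Lemma 1.** *Let $\rho$ be a state and $\Pi$ a finite rank projection. Suppose $\operatorname{tr}(\Pi u\rho u^*)\ge p>0$ for all $u=e^{-isH}S(h)$, where $s\in\mathbb R$ and $h$ is a pulse in $\Sigma$ with $\|h\|_\infty<\delta$. Then a flat subspace exists.*

*Proof.* By (4), products of these operators are strong limits of operators of the same kind. So the inequality holds on the semigroup they generate.

The closed convex hull of the orbit of $\rho$ in the Hilbert–Schmidt class has a unique element $\bar\rho$ of least norm. Conjugation by $u$ maps the hull isometrically into itself and therefore fixes $\bar\rho$. Also $\operatorname{tr}\Pi\bar\rho\ge p$. An eigenspace of $\bar\rho$ for a nonzero eigenvalue is finite dimensional and invariant under every $u$, and hence is flat. ∎

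We now show that the existence of a flat subspace forces harmonic form.

**The Nonlinear Frequency Response**

Give $\operatorname{Hom}(V,\mathfrak H)$ the inner product $\operatorname{tr}(X^*X')/\dim V$, and put $LX=HX-XH|_V$. The operator $L$ is self-adjoint and bounded below, with compact resolvent.

The range of a map $J(t):V\to\mathfrak H$ with $PJ=1$ is transported by the propagator when
$$i\dot J=LJ+f(BJ-JPBJ).$$
We solve this Riccati equation in powers of $f$. Put $J_0=\iota$ and
$$G_n=BJ_n-\sum_{i+j=n}J_iPBJ_j,\qquad J_{n+1}(t)=-i\int_{-\infty}^te^{-i(t-s)L}f(s)G_n(s)\,ds.\tag{5}$$
Then $PG_n=0$, and $PJ_n=0$ for $n\ge1$.

For $f\in\mathcal W$, each $J_n$ and its time derivatives are bounded in the graph norm of $L$. This follows inductively by differentiating the convolution and using $LJ_{n+1}=i\dot J_{n+1}-fG_n$. The bounds are uniform on bounded subsets of $\mathcal W$. The limits
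$$X_n(f)=\lim_{t\to\infty}e^{itL}J_n(t)$$
are continuous homogeneous polynomials on $\mathcal W$, and $X_n(f_\tau)=e^{i\tau L}X_n(f)$.

For a unitary $u$ with $Pu\iota$ invertible, write $R(u)=Qu\iota(Pu\iota)^{-1}$. Thus $uV$ is the graph of $R(u)$.

**Lemma 2.** *For each $N$, uniformly for $f$ in bounded subsets of $\mathcal W$,*
$$R(S(\epsilon f))=\sum_{n=1}^N\epsilon^nX_n(f)+O(\epsilon^{N+1}).$$
*In particular, $V$ is flat if and only if $X_n(h)=0$ for all $n\ge1$ and all pulses $h$ in $\Sigma$.*

*Proof.* The sum $J=\sum_{n\le N}\epsilon^nJ_n$ satisfies the Riccati equation for $\epsilon f$ up to a residual $r$ with $\int\|r\|=O(\epsilon^{N+1})$. Put $W(t)=U_{\epsilon f}(t,0)W_-(\epsilon f)$ and $\Delta=QW^*J$. Then $\Delta(-\infty)=0$ and
$$i\dot\Delta=-\Delta(H|_V+\epsilon fPBJ)+QW^*r.$$
Gronwall's inequality gives $\Delta=O(\epsilon^{N+1})$ uniformly in $t$. Letting $t\to\infty$ yields
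$$QS(\epsilon f)^*\sum_{n=0}^N\epsilon^nX_n=O(\epsilon^{N+1}).$$
So $\sum\epsilon^nX_n=S(\epsilon f)\iota T+O(\epsilon^{N+1})$ for some $T\in\operatorname{End}V$. Since $PS(\epsilon f)\iota=1+O(\epsilon)$, applying $P$ identifies $T$, and applying $Q$ gives the claim. ∎

For $A\subset[n]=\{1,\dots,n\}$, write $\omega_A=\sum_{k\in A}\omega_k$. Define symmetric kernels by $K_0=\iota$ and
$$(\omega_{[n]}-L)K_n(\omega)=N_n(\omega):=\operatorname{Sym}\Big(BK_{n-1}-\sum_{i+j=n-1}K_iPBK_j\Big).\tag{6}$$
Here $K_i$ and $K_j$ depend on disjoint groups of the first $n-1$ variables, and Sym symmetrizes in all $n$ variables. For $n\ge1$, $K_n$ is meromorphic on $\mathbb C^n$ with values in $D(L)\cap\operatorname{Hom}(V,V^\perp)$.

For $c>0$, let
$$\mathcal T_c=\{\omega\in\mathbb C^n:\operatorname{Re}\omega_k<c\text{ for all }k\}.$$
The operator $L$ has finitely many eigenvalues below any given level. By induction, there is a finite product $p$ of forms $\omega_A-\nu$ such that $pK_n$ is holomorphic and polynomially bounded on $\mathcal T_c$, in graph norm. Each $\nu$ is an eigenvalue of $L$ on $\operatorname{Hom}(V,V^\perp)$. Call the hyperplane $\omega_A=\nu$ *polar* if its factor cannot be omitted from $p$, for some $c$.

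If $K_n$ is holomorphic near one point of such a hyperplane, then the hyperplane is not polar. Indeed, taking $c$ large, $pK_n$ then vanishes on an open part of the hyperplane. It therefore vanishes on the hyperplane's whole intersection with $\mathcal T_c$, which is connected, and the factor can be divided out.

Replacing $f$ by $e^{\eta t}f$ in (5) and letting $\eta\downarrow0$ shows that, for $\hat f\in C_c^\infty$,
$$J_n(t)=\lim_{\eta\downarrow0}\int K_n(\omega+i\eta\mathbf 1)\prod_k\hat f(\omega_k)\,e^{-it\omega_{[n]}}d\omega,\qquad\mathbf 1=(1,\dots,1).\tag{7}$$

**Lemma 3.** *$V$ is flat for $\Sigma$ if and only if every polar hyperplane $\omega_A=\nu$ of every $K_n$ has $\nu\notin\Sigma_{|A|}$.*

*Proof.* The condition says exactly that each $K_n$ is holomorphic near $\Sigma^n$. If it holds, (7) tends to zero as $t\to\infty$ for every pulse, and Lemma 2 applies.

Conversely, let $V$ be flat, and suppose the kernels of order less than $n$ have this property. Then $N_n$ is holomorphic near $\Sigma^n$. If $P_\nu$ is a spectral projection of $L$, then for every pulse $h$,
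$$0=P_\nu X_n(h)=-2\pi i\int\delta(\omega_{[n]}-\nu)\,P_\nu N_n(\omega)\prod_k\hat h(\omega_k)\,d\omega.$$
By polarization and complex linearity, the factors $\hat h$ can be replaced by arbitrary independent functions in $C_c^\infty(\Sigma)$. So $P_\nu N_n$ vanishes on $\{\omega_{[n]}=\nu\}\cap\Sigma^n$. This cancels the simple pole of the resolvent in (6). ∎

Although flatness concerns only signals in the band, it constrains the response to any other signal. Let $g$ be real with $\hat g\in C_c^\infty(\mathbb R)$, and let $h$ be a pulse in $\Sigma$. Write $X_{n,m}(g,h)$ for the coefficient of $\epsilon^n\lambda^m$ in $X_{n+m}(\epsilon g+\lambda h)$.

**Lemma 4.** *Let $V$ be flat and $n\ge1$. There is $k_0$, depending only on $n$, $\Sigma$ and the supports of $\hat g$ and $\hat h$, such that $X_{n,m}(g,h)=0$ for $m>nk_0$.*

*Proof.* Let the two supports lie in $[-b_1,b_1]$ and $[-b_2,b_2]$ respectively, with $b_2<b$. List, with multiplicity, the polar hyperplanes $\omega_{A_j}=\nu_j$, $j=1,\dots,q$, of $K_{n+m}$ which meet $(\operatorname{supp}\hat g)^n\times(\operatorname{supp}\hat h)^m$.

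By Lemma 3, each $A_j$ contains one of the first $n$ indices. Also $|\nu_j|\le nb_1+b_2|A_j|$, which would put $\nu_j$ in $\Sigma_{|A_j|}$ if $|A_j|$ were large. Hence $|A_j|\le k_0$, with $k_0$ independent of $m$.

In the polarized form of (7), substitute
$$(\omega_A-\nu+i0)^{-1}=-i\int_0^\infty e^{is(\omega_A-\nu)}ds$$
for each listed factor. The corresponding coefficient of $J_{n+m}(t)$ becomes
$$\int_{[0,\infty)^q}e^{-i\sum s_j\nu_j}\,\phi\Big(t\mathbf 1-\sum_js_j\mathbf 1_{A_j}\Big)ds,$$
where $\phi$ is a vector valued Schwartz function.

Let $\eta\in\mathbb R^{n+m}$ have its first $n$ entries equal to $k_0$ and the others equal to $-1$. Then $\eta\cdot\mathbf 1_{A_j}\ge1$, whereas $\eta\cdot\mathbf 1\le-1$ if $m>nk_0$. For $t\ge0$, the argument of $\phi$ therefore has length at least $(t+\sum s_j)/|\eta|$. So the integral tends to zero as $t\to\infty$. ∎

Let $\mathcal X$ be the linear span of $\iota$ and all $P_\nu X_n(g)$, with $g$ as above. For a pulse $h$, write $S_\lambda=S(\lambda h)$ and $s_\lambda=PS_\lambda\iota$.

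**Lemma 5.** *If $V$ is flat, then for every $X\in\mathcal X$ and every pulse $h$ in $\Sigma$,*
$$S_\lambda X=Xs_\lambda+O(\lambda^\infty).\tag{8}$$

*Proof.* By unitarity, $PS_\lambda Q$ and $QS_\lambda P$ have the same Hilbert–Schmidt norm. Thus both are $O(\lambda^\infty)$, and $s_\lambda$ is unitary up to $O(\lambda^\infty)$. Consequently, uniformly for small $\epsilon$,
$$R(S_\lambda S(\epsilon g))=S_\lambda R(S(\epsilon g))s_\lambda^{-1}+O(\lambda^\infty).$$

Apply Lemma 2 to $\epsilon g+\lambda h_{\tau_j}$, for which it is uniform in $j$. Along a subsequence, all the bounded sequences $X_{n,m}(g,h_{\tau_j})$ have weak limits $\bar X_{n,m}$. Using (4), we obtain, for $|\epsilon|\le|\lambda|$,
$$\sum_{n=1}^N\epsilon^n\Big(S_\lambda X_n(g)s_\lambda^{-1}-\sum_{m=0}^{N-n}\lambda^m\bar X_{n,m}\Big)=O(\lambda^{N+1}).$$
Regarding the left side as a polynomial in $\epsilon/\lambda\in[-1,1]$ shows that the $n$th bracket is $O(\lambda^{N+1-n})$.

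By Lemma 4, it follows that $S_\lambda X_n(g)s_\lambda^{-1}=\pi(\lambda)+O(\lambda^\infty)$ for a vector valued *polynomial* $\pi$. But then
$$\|\pi(\lambda)\|^2=\|X_n(g)\|^2+O(\lambda^\infty).$$
So the polynomial $\|\pi(\lambda)\|^2$ is constant, and hence $\pi$ is constant. This proves (8) for $X_n(g)$.

All the remainders are uniform over translates of $g$. Taking Cesàro means of $e^{-i\nu\tau}X_n(g_\tau)$ proves (8) for $P_\nu X_n(g)$. ∎

**Separating the Finite Level System**

**Lemma 6.** *Let $V$ be a flat subspace which is minimal under inclusion. Then $\mathfrak H\cong V\otimes M$, with*
$$H=H|_V\otimes1+1\otimes H_M,\qquad B=B_V\otimes1+1\otimes B_M.$$
*Both factors satisfy Assumption 1, and every eigenspace of $H_M$ is flat for $(H_M,B_M)$ and the same band.*

*Proof. Step 1: the tensor product.* Let $\mathcal C$ consist of those $T\in\operatorname{End}V$ with $[T,s_\lambda]=O(\lambda^\infty)$ for every pulse. This is a $*$-algebra, and by (4) it is invariant under conjugation by $e^{itH}$.

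A nonzero projection in $\mathcal C$ which commutes with $H|_V$ has flat range. By minimality, every element of $\mathcal C$ commuting with $H|_V$ is therefore scalar. The derivation $[H|_V,\cdot]$ of the finite dimensional $C^*$-algebra $\mathcal C$ is inner, say $[T_0,\cdot]$ with $T_0\in\mathcal C$. Then $T_0$ commutes with $H|_V$, so it is scalar and the derivation vanishes. Hence $\mathcal C=\mathbb C1$.

By (8), $X^*X'\in\mathcal C$ for $X,X'\in\mathcal X$. Thus $X^*X'=\langle X,X'\rangle1$. With $M$ the closure of $\mathcal X$, the map $v\otimes X\mapsto Xv$ is an isometry of $V\otimes M$ onto a subspace $\mathfrak H'$. This subspace reduces $H$, which has the stated form there with $H_M=L|_M$.

*Step 2: $\mathfrak H'=\mathfrak H$.* Let $\mathcal X_1$ be the span of $X_n(g)$ for $n\ge0$ and real $g\in C_c^\infty(-\infty,0)$. By continuity of $X_n$ on $\mathcal W$ and the recurrence $e^{-i\tau_jL}\to1$, the closure of $\mathcal X_1$ is $M$. Also $\mathcal X_1\subset D(L)$ is invariant under $e^{-itL}$ for $t\ge0$. It is therefore a core for $H_M$.

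Take such a $g$ and a real $u\in C_c^\infty(0,\infty)$. By causality in (5), the coefficient of $\mu$ in $X_{n+1}(g+\mu u)$ is $-i\int u(s)e^{isL}G_n(s)\,ds$, with $G_n$ computed for $g$. This coefficient lies in $M$. Concentrating $u$ at zero gives $G_n(0)\in M$. Writing $X_n=X_n(g)$ and $\beta_j=PBX_j$, we have
$$B(v\otimes X_n)=v\otimes G_n(0)+\sum_{i+j=n}\beta_jv\otimes X_i.\tag{9}$$
So $B$ maps $D(H)\cap\mathfrak H'$ into $\mathfrak H'$. By the Kato–Rellich theorem, $\mathfrak H'$ reduces every $H+\lambda B$. Irreducibility gives $\mathfrak H'=\mathfrak H$.

*Step 3: the coupling splits.* Write $B=1\otimes B_M+\sum_a\sigma_a\otimes B_a$, where the $\sigma_a$ form a basis of the traceless Hermitian matrices. Each $B_a$ is symmetric on $D(H_M)$. If $\beta_j^a$ is the $\sigma_a$ coefficient of $\beta_j$, then (9) gives
$$B_aX_n=\sum_{i+j=n}\beta_j^aX_i.$$
In particular, $B_a\iota=\beta_0^a\iota$. Since $X_n\perp\iota$ for $n\ge1$,
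$$\beta_n^a=\langle\iota,B_aX_n\rangle=\langle B_a\iota,X_n\rangle=0\qquad(n\ge1).$$
Thus $B_a$ is the scalar $\beta_0^a$, and $B$ splits. Both factors inherit Assumption 1, up to an additive constant in the Hamiltonian.

Finally, $S=S_V\otimes S_M$, so (8) says that $S_M(\lambda h)X\in\mathbb CX+O(\lambda^\infty)$ for $X\in\mathcal X$. The space $\mathcal X$ is dense in $M$ and spanned by eigenvectors. It therefore contains each eigenspace of $H_M$, and these are flat. ∎

**Identifying the Oscillators**

**Lemma 7.** *Suppose the lowest eigenspace of $H$ is flat for some band. Then there are a ground state $\psi_0$ and $c>0$ such that, for $V=\mathbb C\psi_0$, every $K_n$ is holomorphic on $\mathcal T_c$ and polynomially bounded on $\overline{\mathcal T_{c/2}}$.*

*Proof.* First take $V$ to be the whole lowest eigenspace. Every polar value $\nu$ is at least the spectral gap. By Lemma 3, $\nu\ge b|A|$ when $|A|$ is large. Hence $\nu\ge c|A|$ for one $c>0$, and Lemma 3 shows that $V$ is flat for the band $(-c,c)$.

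Apply Lemma 6 to a minimal subspace $V_1\subset V$ which is flat for this new band. The factor $V_1$ is irreducible and its Hamiltonian is scalar, so $V_1=\mathbb C\psi_0$. For $V_1$, the polar values satisfy $\nu\ge0$ and $\nu\notin(-c|A|,c|A|)$. No polar hyperplane therefore meets $\mathcal T_c$.

For the bound, apply the sub-mean inequality to $\log\|K_n(\omega+\zeta\mathbf 1)\|$ on $|\zeta|=c/4$. The function $pK_n$ is polynomially bounded, and for each linear factor of $p$ the mean of its log modulus is at least $\log(c/4)$. ∎

We will use the theorem of Marcinkiewicz [16]: if the exponential of a polynomial is the characteristic function of a probability distribution, then the polynomial has degree at most two.

**Lemma 8.** *Under the hypothesis of Lemma 7, the observer has harmonic form (2) with $\dim V=1$.*

*Proof.* Subtract constants so that $H\psi_0=0$ and $\langle\psi_0,B\psi_0\rangle=0$. Inner products are antilinear in the first argument.

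*Step 1: imaginary time.* Let $\gamma$ be a bounded measurable complex function with compact support in $(-\infty,0]$. Let $\psi(\gamma)$ be the value at $\tau=0$ of the Dyson series solution of
$$-\partial_\tau\psi=(H+\gamma(\tau)B)\psi$$
which equals $\psi_0$ in the past. Put $Z(\gamma)=\langle\psi_0,\psi(\gamma)\rangle$. This quantity is unchanged by translating $\gamma$.

On bounded intervals $\|Be^{-\tau H}\|\le C\tau^{-\alpha}$. So the Dyson terms have integrable kernels, and the $n$th is bounded by
$$(C'\|\gamma\|_\infty)^n/\Gamma(1+n(1-\alpha)).$$
Thus $\lambda\mapsto\psi(\lambda\gamma)$ is entire, of order at most $d=1/(1-\alpha)$.

If $\gamma$ is a step function, $\psi(\gamma)$ is obtained from $\psi_0$ by a product of operators $e^{-\tau(H+\lambda B)}$. These belong to holomorphic semigroups [18, Chapter IX] and so are injective. Hence $\psi(\gamma)\ne0$.

*Step 2: $Z$ has no zeros.* For $\gamma\in C_c^\infty(-\infty,0)$, put $\tilde\gamma(\omega)=\frac1{2\pi}\int\gamma(\tau)e^{\omega\tau}d\tau$. Let $\chi_0=\psi_0$ and
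$$\chi_n(\tau)=\int_{\mathbb R^n}K_n(\omega)\psi_0\prod_k\tilde\gamma(\omega_k)\,e^{-\tau\omega_{[n]}}dy,\qquad\omega=a\mathbf 1+iy.$$
By Lemma 7 and Cauchy's theorem, this is independent of $a\le c/2$. Taking $a<0$ shows that $\chi_n(-\infty)=0$ for $n\ge1$.

By (6), the formal series $\chi=\sum\lambda^n\chi_n$ satisfies
$$-\partial_\tau\chi=H\chi+\lambda\gamma\big(B\chi-\langle\psi_0,B\chi\rangle\chi\big).$$
Multiplication by $\exp(-\lambda\int^\tau\gamma\langle\psi_0,B\chi\rangle)$ converts this to the linear equation of Step 1. Hence $\chi_n(0)$ is the $n$th Taylor coefficient of $\psi(\lambda\gamma)/Z(\lambda\gamma)$.

For $\tau\ge0$ we have $\chi_n(\tau)=e^{-\tau H}\chi_n(0)$. Taking $a=c/2$ shows that this is $O(e^{-cn\tau/2})$. Therefore, if $H\varphi=E\varphi$,
$$\frac{\langle\varphi,\psi(\lambda\gamma)\rangle}{Z(\lambda\gamma)}\ \text{ is a polynomial in }\lambda\text{ of degree at most }2E/c.\tag{10}$$
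Dominated convergence of the Taylor coefficients extends (10) to step functions.

If $Z(\gamma)=0$ for a step function, then (10) makes $\psi(\gamma)$ orthogonal to every eigenvector of $H$. This contradicts Step 1. By Hadamard's factorization theorem, it follows that on step functions
$$Z=e^w,\qquad w=\sum_{1\le n\le d}w_n.$$
Here $w_n$ is the $n$th Taylor term of $\log Z$. It is given by a symmetric, locally integrable kernel.

*Step 3: Gaussian statistics.* Let $\zeta\in\mathbb C^k$ list the values of a step function on a fixed partition. For real $\lambda$, put
$$F(\lambda,\zeta,\zeta')=\langle\psi(\bar\zeta),e^{-i\lambda B}\psi(\zeta')\rangle.$$
If $e^{-i\lambda B}$ is replaced by $e^{-\eta H-i\lambda B}$, this becomes $Z$ evaluated at a step function. It is then the exponential of a polynomial in $(\lambda,\zeta,\zeta')$ of degree at most $d$ which vanishes at the origin.

Since $D(H)$ is a core for $B$, the Trotter–Kato theorem [18, Chapter IX] gives locally uniform convergence to $F$ as $\eta\downarrow0$. Taking logarithms near the origin shows that the polynomials converge. So $F$ is also the exponential of a polynomial.

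When $\zeta=\bar\zeta'$, the function $F$ is a positive multiple of a characteristic function in $\lambda$. By Marcinkiewicz's theorem, the coefficients of $\lambda^j$ in the exponent vanish on this set for $j\ge3$. They therefore vanish identically. Thus
$$F=\exp(\kappa-i\lambda m-\lambda^2v/2),$$
with $\kappa,m,v$ polynomials in $(\zeta,\zeta')$. As $F$ is bounded in $\lambda$, we have $\operatorname{Re}v\ge0$ on $\mathbb C^{2k}$. Hence $v$ is a real constant.

In each vector $\psi(\zeta)$, the operator $B$ has a Gaussian distribution. So the formula extends to $\lambda=ix$ with $x$ real. The Cauchy–Schwarz inequality for the positive operator $e^{xB}$ gives
$$2\operatorname{Re}(\kappa+xm)(\bar\zeta,\zeta')\le(\kappa+xm)(\bar\zeta,\zeta)+(\kappa+xm)(\bar\zeta',\zeta').$$
This holds for every real $x$, so
$$m(\bar\zeta,\zeta')+m(\bar\zeta',\zeta)=m(\bar\zeta,\zeta)+m(\bar\zeta',\zeta').$$
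Differentiating in $\bar\zeta$ and $\zeta'$ shows that $m$ has no mixed terms. With $\chi(\gamma)=\psi(\gamma)/Z(\gamma)$ and $\xi=B\psi_0$, this says that
$$\frac{\langle\chi(\gamma),B\chi(\gamma')\rangle}{\langle\chi(\gamma),\chi(\gamma')\rangle}=\langle\chi(\gamma),\xi\rangle+\langle\xi,\chi(\gamma')\rangle.\tag{11}$$

*Step 4: the Fock space.* Let a step function take the values $\lambda_1,\dots,\lambda_k$ on consecutive cells. By Duhamel's formula, $-\partial w/\partial\lambda_j$ is the integral over $\tau$ in the $j$th cell of a quotient of the form (11). In it, $\gamma'$ is determined by the part before $\tau$, and $\gamma$ by the part after $\tau$.

Thus $\partial_i\partial_j\partial_lw=0$ whenever $i<j<l$. For $n\ge3$, the kernel of $w_n$ therefore integrates to zero over every product of disjoint intervals, and so vanishes. Also $w_1=0$. Hence
$$w(\gamma)=\iint_{\tau'<\tau}\gamma(\tau)\gamma(\tau')\langle\xi,e^{-(\tau-\tau')H}\xi\rangle\,d\tau'\,d\tau.$$
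Applying this to $\gamma'$ followed by the reflected conjugate of $\gamma$ gives
$$\langle\chi(\gamma),\chi(\gamma')\rangle=e^{\langle u(\gamma),u(\gamma')\rangle},\qquad u(\gamma)=-\int\gamma(\tau)e^{\tau H}\xi\,d\tau.\tag{12}$$

Write $\xi=\sum g_ke_k$, where $g_k>0$ and the $e_k$ are unit eigenvectors with distinct eigenvalues $\Omega_k$. These are positive, since $K_1(\omega)\psi_0=(\omega-H)^{-1}\xi$ is regular at zero. The vectors $u(\gamma)$ form a dense subspace of the closed span of the $e_k$.

The span of the $\chi(\gamma)$ is invariant under all $e^{-\tau(H+\lambda B)}$. It is therefore dense by irreducibility, and it is a core for $H$. By (12), sending $\chi(\gamma)$ to the exponential vector of $u(\gamma)$ defines a unitary map onto the Fock space over the $e_k$.

Translating $\gamma$ shows that $H$ becomes $\sum\Omega_ka_k^*a_k$. Differentiating (12) at $\gamma=0$ gives $\langle\xi,\chi(\gamma')\rangle=\langle\xi,u(\gamma')\rangle$. Then (11) identifies $B$ with $\sum g_k(a_k+a_k^*)$ on a core. ∎

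Lemma 6, followed by Lemma 8 applied to $(H_M,B_M)$, shows that **an observer which has a flat subspace for any band has harmonic form**. This leads to the main theorem.

**Theorem 1.** *Let the observer satisfy Assumption 1, and let $I=(\omega_-,\omega_+)$ with $0\le\omega_-<\omega_+<\infty$. The following are equivalent.*

*(a) There are $\delta,p>0$, a state $\rho$ and a finite rank projection $\Pi$ such that $\operatorname{tr}\Pi\rho_z(t)\ge p$ for all $z\in\mathcal Z(I,\delta)$ and $t\ge0$.*

*(b) For some $\delta>0$ and some state $\rho$, the energy $\operatorname{tr}H\rho_z(t)$ is bounded uniformly over $z\in\mathcal Z(I,\delta)$ and $t\ge0$.*

*(c) The conclusion of (b) holds for every $\delta>0$ and every $\rho$ of finite energy.*

*(d) The observer has harmonic form (2), with no $\Omega_k$ in $[\omega_-,\omega_+]$.*

*Proof.* Clearly (c) implies (b). Markov's inequality shows that (b) implies (a).

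For an observer of harmonic form, up to a phase,
$$U_z(t,0)=U_z^V(t,0)\otimes\mathsf D(\beta(t))e^{-itH_{\mathcal F}},\qquad\beta_k(t)=-ig_k\int_0^te^{-i\Omega_k(t-s)}z(s)\,ds,\tag{13}$$
where $\mathsf D$ is the displacement operator and $H_{\mathcal F}=\sum\Omega_ka_k^*a_k$.

Bohr's inequality states that a trigonometric polynomial with no frequencies in $(-r,r)$ has a primitive bounded by $\pi/2r$ times its supremum. Under (d), it gives
$$|\beta_k(t)|\le\pi g_k\delta/\operatorname{dist}(\Omega_k,I).\tag{14}$$
So $\sum\Omega_k|\beta_k|^2$ is uniformly bounded, which proves (c).

Now assume (a). By (3), the inequality in (a) extends to pulses in $I\cup(-I)$ with $\|h\|_\infty<\delta$. The last limit in (4), with $f=g=0$, gives the hypothesis of Lemma 1. So the observer has harmonic form.

Suppose some $\Omega_k\in[\omega_-,\omega_+]$. The signals $\delta\cos\omega t$, with $\omega\in I$ close to $\Omega_k$, make $\|\beta(t)\|$ arbitrarily large. Now $\mathsf D(\beta)\to0$ weakly as $\|\beta\|\to\infty$, while the other factors in (13) keep each vector in a compact set. This contradicts (a), and (d) follows. ∎

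We next consider the moving average estimate of [1]. Let the output $z_o$ be a symmetric operator with $z_o(H+1)^{-1/2}$ bounded. Let $\rho$ have finite energy, and let $T>0$. Define
$$D(z,t)=\frac1T\int_{t-T}^tU_z(\tau,0)^*z_oU_z(\tau,0)\,d\tau-z(t),\qquad e(z,t,\rho)=\|D(z,t)\rho^{1/2}\|_{HS}^2.$$
The worst case mean square error $\mathcal E$ is the supremum of $e(z,t,\rho)$ over $z\in\mathcal Z(I,\delta)$ and $t\ge T$.

**Theorem 2.** *Suppose Assumption 1 and the equivalent conditions of Theorem 1 hold, and let $z_o,\rho,T$ be as above. Use the oscillator factor alone as an observer, with initial state $\operatorname{tr}_V\rho$ and the possibly nonlinear output $(\operatorname{tr}_Vz_o)/\dim V$. Its worst case error is at most $\mathcal E$. In particular, every irreducible finite level observer has $\mathcal E\ge\delta^2$, the error of the estimate zero.*

*Proof.* We use the decomposition constructed above. Suppose propagators converge strongly on the averaging window, with uniformly bounded energies, and the signal values converge. Then $D\rho^{1/2}$ converges weakly, so upper bounds on $e$ pass to the limit. By (14), this applies to all the limits below. In particular, $e(f,t,\rho)\le\mathcal E$ for pulses with $\|f\|_\infty<\delta$.

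Let $f,h$ be two such pulses. Apply this bound to $f+h_{\tau_j}+f_{2\tau_j}$ at time $2\tau_j+t$, and use (4). On the oscillator factor, $S(f)$ and $S(h)$ are phases, because $\hat f$ and $\hat h$ vanish at $\pm\Omega_k$. Hence
$$e\big(f,t,(u\otimes1)\rho(u\otimes1)^*\big)\le\mathcal E,\qquad u=W^V_-(f)S_V(h)W^V_+(f)^*.$$

The closure of the set of these $S_V(h)$ is a closed semigroup of unitary matrices, and hence a compact group. Its commutant lies in the algebra $\mathcal C=\mathbb C1$ of Lemma 6. Since $e$ is affine in the state, averaging over Haar measure gives the same bound for the state $(1/\dim V)\otimes\operatorname{tr}_V\rho$.

In this state, the normalized partial trace of $D$ is orthogonal in mean square to the rest of $D$. By (13), that partial trace is the error operator of the reduced observer. Letting $f$ approach any $z\in\mathcal Z(I,\delta)$ proves the first assertion.

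For a finite level observer, the reduced output is a constant $c$, and $\sup_z|c-z(t)|^2\ge\delta^2$. ∎

Finally, we show that the failure of other observers does not require specially designed signals. Let $\Pi_E$ be the spectral projection of $H$ on $[0,E]$. Let $\overline{\mathcal Z}$ be the closure of $\mathcal Z(I,\delta)$ under locally uniform convergence. It is a compact metric space by Bernstein's inequality.

**Theorem 3.** *Suppose the observer satisfies Assumption 1 and does not have harmonic form. Let $\rho$ be any state.*

*(i) For every $I$ and $\delta>0$, there is a dense $G_\delta$ set of $z\in\overline{\mathcal Z}$ for which $\liminf_{t\to\infty}\operatorname{tr}\Pi_E\rho_z(t)=0$ for all $E$.*

*(ii) Let $y$ be a centred stationary Gaussian process with a nonzero, continuous, compactly supported spectral density. Then for every $E$,*
$$\lim_{\sigma\downarrow0}\ \lim_{t\to\infty}\frac1t\int_0^t\mathbb E\operatorname{tr}\Pi_E\rho_{\sigma y}(s)\,ds=0.$$

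*Proof.* There is no flat subspace for any band.

(i) Let $O_k$ be the set of $z$ with $\operatorname{tr}\Pi_k\rho_z(t)<1/k$ for some $t>k$. It is open by (3).

Take a pulse $g$ with $\|g\|_\infty<\delta$, and put $\rho_+=W_+(g)^*\rho W_+(g)$. By Lemma 1, some pulse $h$ with $\|h\|_\infty<\delta$ has $\operatorname{tr}\Pi_kS(h)\rho_+S(h)^*<1/k$. By (4), $g+h_{\tau_j}\in O_k$ for large $j$, and these signals converge to $g$. So $O_k$ is dense, and Baire's theorem applies.

(ii) Write $\theta_ty=y(t+\cdot)$. On square integrable Hilbert–Schmidt valued functions of $y$, consider the unitary group
$$A(y)\mapsto U_{\sigma y}(0,-t)A(\theta_{-t}y)U_{\sigma y}(0,-t)^*.$$
By the mean ergodic theorem, the time averages of the constant function $\rho$ converge to a self-adjoint $A_\sigma(y)$ with $\|A_\sigma(y)\|_{HS}\le1$. The inner limit in (ii) is $\operatorname{tr}\Pi_E\,\mathbb EA_\sigma$. For each $t$, almost surely,
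$$A_\sigma(y)=U_{\sigma y}(0,t)A_\sigma(\theta_ty)U_{\sigma y}(0,t)^*.\tag{15}$$

Choose a band on which the spectral density is positive, and a pulse $h$ in it. By the Cameron–Martin theorem, the law of $y+\theta_th/\sigma$ has a density with respect to that of $y$. The $L^2$ norm of this density is independent of $t$. Consequently
$$A_\sigma(y+\theta_th/\sigma)-A_\sigma(y)\to0$$
in probability as $t\to\pm\infty$. Indeed, this is clear for bounded continuous functions of finitely many values of $y$, and the density bound extends it by $L^2$ approximation.

Almost surely, $y$ and $y'$ grow at most polynomially. Since $h$ is a Schwartz function, (3) shows that
$$W_\pm^\sigma=\operatorname*{s-lim}_{t\to\pm\infty}U_{\sigma y+h}(0,t)U_{\sigma y}(t,0)$$
exist, with convergence uniform in $\sigma\le1$. Applying (15) to both $y$ and $y+h/\sigma$ gives
$$W_+^\sigma A_\sigma(y)W_+^{\sigma*}=A_\sigma(y+h/\sigma)=W_-^\sigma A_\sigma(y)W_-^{\sigma*}.$$

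As $\sigma\downarrow0$, the isometries $W_\pm^\sigma$ converge strongly to the unitaries $W_\pm(h)$, and hence their adjoints converge strongly too. By dominated convergence, every weak limit point $\bar A$ of $\mathbb EA_\sigma$ commutes with $S(h)$. By (15), it also commutes with $e^{itH}$. An eigenspace of $\bar A$ for a nonzero eigenvalue would be flat. So $\bar A=0$, which proves (ii). ∎

## IV. Illustrative Example

First consider a single oscillator, as in [1]. Take $H=\Omega a^*a$, $q=a+a^*$, $p=i(a^*-a)$, $B=-\Omega q/2$ and $z_o=q$, with the vacuum as initial state. Then $\dot p=-\Omega(q-z)$, so the moving average of $q-z$ is $-(p(t)-p(t-T))/\Omega T$. For $\Omega\ge2\omega_+$, the bound (14) and Bernstein's inequality give
$$\mathcal E^{1/2}\le\frac{2(1+2\pi\delta)}{\Omega T}+\frac{\omega_+T\delta}2.$$
Thus this observer achieves any prescribed accuracy on all of $\mathcal Z(I,\delta)$, with bounded energy.

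Now take $\mathfrak H=L^2(\mathbb R)$, $H=-d^2/dx^2+\Phi(x)$ and $B=x$. Here $\Phi$ is continuous and $\Phi(x)\ge cx^2-C$ for some $c>0$. Parts 1 and 2 of Assumption 1 hold with $\alpha=1/2$. A reducing projection commutes with $x$, so it is a multiplication operator. It also preserves the line of the simple, strictly positive ground state, so it is trivial.

Suppose this observer has harmonic form. Since $x$ has simple continuous spectrum, (2) must have $\dim V=1$ and exactly one mode. Then $x$ has a Gaussian distribution in the ground state $\psi_0$. So $\psi_0$ is Gaussian, and $\Phi=\psi_0''/\psi_0+\text{const}$ is quadratic.

Hence every non-quadratic $\Phi$ in this class falls under Theorem 3. For example, $\Phi=x^2+\epsilon x^4$ with any $\epsilon>0$ has unbounded energy for generic signals in $\overline{\mathcal Z}$. This holds however small $\delta$ is and wherever the band lies.

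Truncating the harmonic oscillator to finitely many levels keeps the energy bounded. However, the truncated observer is irreducible, so Theorem 2 gives $\mathcal E\ge\delta^2$ for every number of levels.

## V. Conclusions

Under Assumption 1, we have determined all closed observers whose energy stays uniformly bounded when they are coupled linearly to arbitrary finite sums of oscillatory plants in a frequency band, with bounded total output. They consist of harmonic oscillators and a finite level system, and the finite level system does not improve the worst case moving average estimate. For this problem, the linear dynamics used in [1] are therefore necessary as well as sufficient.

The results concern an infinite time horizon and an unrestricted number of frequencies, and they give no rate of energy growth. We have not determined whether a fixed number of uncertain frequencies already forces harmonic form, or whether the inner limit in Theorem 3(ii) vanishes at each fixed noise strength.

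## References

[1] I. R. Petersen, "A direct coupling coherent quantum observer for an oscillatory quantum plant," arXiv:1706.06248, 2017.

[2] I. R. Petersen, "A direct coupling coherent quantum observer," arXiv:1408.0399, 2014.

[3] Z. Miao and M. R. James, "Quantum observer for linear quantum stochastic systems," *Proc. 51st IEEE Conference on Decision and Control*, 2012.

[4] I. G. Vladimirov and I. R. Petersen, "Directly coupled observers for quantum harmonic oscillators with discounted mean square cost functionals and penalized back-action," arXiv:1602.06498, 2016.

[5] I. G. Vladimirov, "Weyl variations and local sufficiency of linear observers in the mean square optimal coherent quantum filtering problem," *Proc. Australian Control Conference*, 2015.

[6] M. Tsang and C. M. Caves, "Evading quantum mechanics," arXiv:1203.2317, 2012.

[7] J. F. Dobson, "Harmonic-potential theorem: implications for approximate many-body theories," *Phys. Rev. Lett.*, vol. 73, 1994.

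[8] D. Bambusi and S. Graffi, "Time quasi-periodic unbounded perturbations of Schrödinger operators and KAM methods," *Commun. Math. Phys.*, vol. 219, 2001.

[9] C.-A. Pillet, "Some results on the quantum dynamics of a particle in a Markovian potential," *Commun. Math. Phys.*, vol. 102, 1985.

[10] E. Haus and A. Maspero, "Long time growth of Sobolev norms in time dependent semiclassical anharmonic oscillators," arXiv:1904.03703, 2019.

[11] U. Boscain, M. Caponigro, T. Chambrion and M. Sigalotti, "A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule," arXiv:1101.4313, 2011.

[12] T. Chambrion, "Periodic excitations of bilinear quantum systems," arXiv:1103.1130, 2011.

[13] L. D. Landau, "On analytic properties of vertex parts in quantum field theory," *Nucl. Phys.*, vol. 13, 1959.

[14] S. O. Aks, "Proof that scattering implies production in quantum field theory," *J. Math. Phys.*, vol. 6, 1965.

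[15] D. W. Robinson, "A theorem concerning the positive metric," *Commun. Math. Phys.*, vol. 1, 1965.

[16] J. Marcinkiewicz, "Sur une propriété de la loi de Gauss," *Math. Z.*, vol. 44, 1939.

[17] M. Reed and B. Simon, *Methods of Modern Mathematical Physics II*. Academic Press, 1975.

[18] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
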